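\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{The smallest asymptotic cloning loss of classical state families in the limit of large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a smooth $m$-parameter family of probability distributions, the asymptotic loss of $(n,rn)$-cloning is $D_r^{(m)}=\Vert\mathcal N(0,r\mathbf 1_m)-\mathcal N(0,\mathbf 1_m)\Vert_1$, which tends to the trivial value $2$ as $m$ grows. We ask how much smaller the loss can be if the family is only continuous and identifiable.

In the limit of large dimension, the answer is the two-dimensional Gaussian value $D_r^{(2)}$. For every $m$ we construct a location family indexed by $[0,1]^m$, with infinite Fisher information, whose loss converges to $D_r^{(2)}$. Conversely, for every continuous identifiable family on $[0,1]^m$, $m\ge2$, the upper limit of the loss is at least $D_r^{(2)}-192\,r(\ln m)/m$. For integer $r$, a topological argument bounds the lower limit as well, with a larger error term that still vanishes as $m\to\infty$. On every compact metric parameter space of infinite covering dimension, the smallest upper limit of the loss among such families is exactly $D_r^{(2)}$.
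\end{abstract}

\section{Introduction}

An $(n,rn)$-cloner receives $n$ independent observations from an unknown member of a family $\mathcal P=\{P_\theta\}_{\theta\in\Theta}$, and imitates $N:=\lceil rn\rceil$ of them. Here $r>1$ is fixed. The optimal loss is
\[
C_{n,r}(\mathcal P):=\inf_{\Lambda:\,\mathrm{Markov}}\ \sup_{\theta\in\Theta}\Vert\Lambda(P_\theta^n)-P_\theta^{N}\Vert_1 ,
\]
where $P^n:=P^{\otimes n}$. This is Le Cam's deficiency between the two sample sizes. It was bounded under dimensionality conditions in \cite{LeCam,Mammen}, and studied for exponential and asymptotically Gaussian families in \cite{Helgeland,Mammen}.

Matsumoto \cite{Matsumoto} treated $m$-parameter families that are differentiable in quadratic mean. Under further regularity conditions, he showed that
\[
D_r^{(m)}:=\Vert\mathcal N(0,r\mathbf 1_m)-\mathcal N(0,\mathbf 1_m)\Vert_1
\]
is a local minimax lower bound, and that it is achieved asymptotically at each $\theta$. This number depends on the family only through $m$. It increases strictly with $m$ and tends to $2$.

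The problem has since been studied under the name of sample amplification \cite{AGSV,AGHSV}. For Gaussian, exponential and product families, only about $n/\sqrt m$ observations can be added with a small loss. The product families include non-smooth ones, such as uniform distributions on boxes. Section 6 of \cite{AGHSV} also gives a family for which a single observation can be added to a sample of size $o(\sqrt m)$, which is a different regime from ours. Lower bounds for finite algebraic families are in \cite{BCM}, and a quantum version of the Gaussian reduction is in \cite{FeiWang}. The lower bounds in all these works use a particular structure of the family.

We ask how much of the bound $D_r^{(m)}$ is forced by the number of parameters alone. We assume only that $\Theta$ is a compact metric space and that $\theta\mapsto P_\theta$ is $L^1$-continuous and one-to-one. Such a family is called \emph{continuous and identifiable}.

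First, for every $m$ we construct a location family with $\Theta=[0,1]^m$ and a $C^\infty$ density such that
\begin{equation}
\lim_{n\to\infty}C_{n,r}(\mathcal P)=D_r^{(2)}=2(r-1)\,r^{-r/(r-1)}\qquad\text{for all }r>1. \label{intro-up}
\end{equation}
For example, the sample can be doubled with asymptotic loss $1/2$ in any dimension. Second, we show that no family does substantially better. Every continuous identifiable family on $[0,1]^m$, $m\geq2$, satisfies
\begin{equation}
\varlimsup_{n\to\infty}C_{n,r}(\mathcal P)\ \ge\ D_r^{(2)}-192\,r\,\frac{\ln m}{m}. \label{intro-sup}
\end{equation}
If $r$ is an integer, then also, as $m\to\infty$ and uniformly in the family,
\begin{equation}
\varliminf_{n\to\infty}C_{n,r}(\mathcal P)\ \ge\ D_r^{(2)}-O_r\!\left(\frac{\ln\ln m}{\ln m}\right). \label{intro-inf}
\end{equation}
When $\Theta$ has infinite covering dimension, the error terms disappear and the bounds are attained. For a fixed finite $m$, we do not determine the exact optimum.

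The construction transforms a nearly sufficient statistic, in the manner of \cite{Matsumoto,AGHSV}. The proof of (\ref{intro-sup}) uses Han's inequality \cite{Han} to show that multiplying the sample size by $r$ lowers a certain failure probability from $u$ to about $u^r$ or less. For monotone systems, such an inequality is familiar in reliability theory \cite{BEM}. The proof of (\ref{intro-inf}) turns a single cloner with loss below $D_r^{(2)}$ into a cover of $\Theta$ of bounded multiplicity. The use of such covers as an obstruction is borrowed from the theory of replicable learning \cite{CMY,BHHLT}.

Section 2 constructs the family and its cloner. Section 3 proves the lower bounds and combines them with the construction. Section 4 discusses what remains open, and two auxiliary proofs are given in the appendices.

\section{Shift family with random precision}

\subsection{The constant and the family}

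Put
\[
u_r:=r^{-1/(r-1)},\qquad d_r:=\max_{0\le u\le1}(u-u^r)=u_r-u_r^r=u_r(1-1/r).
\]
In $\mathbb R^2$, the statistic $\Vert x\Vert^2/2$ is sufficient for the pair $\mathcal N(0,\mathbf 1_2)$, $\mathcal N(0,r\mathbf 1_2)$. It is exponential with mean $1$ or $r$, respectively. Hence
\[
D_r^{(2)}=2\max_{x\geq0}(e^{-x/r}-e^{-x})=2d_r .
\]
We use the Hellinger distance $h(P,Q):=\Vert\sqrt p-\sqrt q\Vert_2$. Recall that $\Vert P-Q\Vert_1\le2h(P,Q)$, and that $h^2$ is subadditive over products.

Fix a probability density $\varphi=g^2$ on $\mathbb R$, where $g\ge0$ is $C^\infty$ and
\[
I:=\int g'(z)^2\,\mathrm dz<\infty,\qquad \sigma^2:=\int z^2\varphi(z)\,\mathrm dz<\infty .
\]
For instance, $\varphi$ may be Gaussian or supported in $[-1,1]$. Let $Z_1,Z_2,\dots$ be independent with density $\varphi$. Independently, let $K:=\lfloor1/V\rfloor$ with $V$ uniform on $(0,1]$, so that $\Pr\{K\ge k\}=1/k$. We call $K$ the \emph{label}.

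Let $m\in\{1,2,\dots,\infty\}$. Put $m_k:=m$ if $m<\infty$, and $m_k:=k$ if $m=\infty$. The family $\mathcal S_m$ consists of the laws
\[
P_\theta:=\mathcal L(K,Y),\qquad Y:=\left(\theta_i+2^{-K}Z_i\right)_{i\le m_K},\qquad\theta\in[0,1]^m .
\]
Since $\Vert g(\cdot-a)-g\Vert_2^2\le Ia^2$, the conditional laws $P_{\theta|k}$ of $Y$ given $K=k$ satisfy, for arbitrary real shifts $\theta,\theta'$,
\begin{equation}
h^2(P_{\theta|k},P_{\theta'|k})\le I\,4^k\sum_{i\le m_k}(\theta_i-\theta_i')^2. \label{hell}
\end{equation}
By dominated convergence, $\mathcal S_m$ is continuous for the product topology. It is identifiable because the conditional means of $Y$ determine $\theta$.

Suppose that $m<\infty$ and that $\varphi$ is supported in $[-1,1]$. Then $Y_1\in[-1/2,3/2]$, so $(K,Y)$ can be recovered from $X:=Y+3Ke_1$, where $e_1$ is the first unit vector. The density of $X$ is $f(x-\theta)$, where
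\[
f(x):=\sum_{k\ge1}\frac{2^{km}}{k(k+1)}\,\varphi^{\otimes m}\!\left(2^k(x-3ke_1)\right).
\]
The sum is locally finite. So in this case $\mathcal S_m$ is equivalent to a location family on $\mathbb R^m$ with a $C^\infty$ density. Its Fisher information is infinite, as $\mathrm E\,4^K=\infty$.

\subsection{A cloner that keeps one observation}

Write $M_n$ for the largest of $n$ independent labels. The cloner $\Lambda^{n,r}$ has three steps.

\begin{description}
\item[(I)] Keep the first input $(M,Y^*)$ that carries the largest label, and discard the others.

\item[(II)] Draw $K_1,\dots,K_N$ from the law of $N$ independent labels conditioned on their maximum being $M$. Let $j_*$ be the first index with $K_{j_*}=M$.

\item[(III)] At position $j_*$, output $(M,Y^*)$. At each other position $j$, output the label $K_j$ and the vector $(Y_i^*+2^{-K_j}Z_{j,i})_{i\le m_{K_j}}$, with fresh independent $Z_{j,i}\sim\varphi$.
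\end{description}

\begin{lemma}\label{lem:upper}
Let $\bar m:=m$ if $m<\infty$, and $\bar m:=N^2$ if $m=\infty$. With a constant $c$ depending only on $\varphi$,
\[
\sup_\theta\Vert\Lambda^{n,r}(P_\theta^n)-P_\theta^N\Vert_1\le D_r^{(2)}+c\,\frac{\ln(N\bar m)}{n}.
\]
\end{lemma}

\begin{proof}
Let $S_n$ denote step (I) applied to $n$ observations, and let $R$ denote steps (II) and (III). Then
\begin{equation}
\Vert RS_nP_\theta^n-P_\theta^N\Vert_1\le\Vert S_nP_\theta^n-S_NP_\theta^N\Vert_1+\Vert RS_NP_\theta^N-P_\theta^N\Vert_1. \label{split}
\end{equation}
Given $M$, the law of $Y^*$ is $P_{\theta|M}$ for either sample size. So the first term equals $\Vert\mathcal L(M_n)-\mathcal L(M_N)\Vert_1$. The largest label is a function of the smallest $V$. Hence this term is at most
\[
2\max_{0\le v\le1}(v^n-v^N)=2d_{N/n}\le2d_r+2/n ,
\]
where we used $|\partial u^s/\partial s|\le1$ for $0\le u\le1\le s$.

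For the second term, note that the labels and the vector $Y^*$ at position $j_*$ have the same joint law under $RS_NP_\theta^N$ and $P_\theta^N$. Given these, the other vectors are independent. Their shift is $Y^*$ under the first law and $\theta$ under the second.

Put $b:=\lceil\log_2(N^2\bar m)\rceil$. Let $E$ be the event that $m_M\le\bar m$ and $K_j\le M-b$ for all $j\ne j_*$. Write $Y_i^*-\theta_i=2^{-M}Z_i^*$. On $E$, by (\ref{hell}), the two conditional laws have squared Hellinger distance at most $IN4^{-b}\sum_{i\le m_M}(Z_i^*)^2$. The contribution of $E$ to the second term of (\ref{split}) is therefore at most
\[
2\sqrt{I\sigma^2N\bar m}\;2^{-b}\le2\sqrt{I\sigma^2}/N .
\]

It remains to bound $\Pr(E^c)$. We have $\Pr\{m_M>\bar m\}\le\Pr\{M_N>N^2\}\le1/N$. Let $K$ be a label independent of $M_{N-1}$, and let $V_{\min}$ be the minimum of the $N-1$ uniform variables that define $M_{N-1}$. The two largest of $N$ labels differ by less than $b$ with probability at most
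\begin{align*}
N\Pr\{M_{N-1}\le K<M_{N-1}+b\}&\le Nb\;\mathrm E\frac1{M_{N-1}(M_{N-1}+1)}\\
&\le2Nb\;\mathrm EV_{\min}^2=\frac{4b}{N+1}.
\end{align*}
Thus $E^c$ contributes at most $2(4b+1)/N$, which proves the lemma.
\end{proof}

The error term vanishes even if the dimension grows with $n$, provided that $\ln m=o(n)$.

\subsection{Optimality of the cloner}

\begin{theorem}\label{th:example}
For every $m\in\{1,2,\dots,\infty\}$ and every $r>1$,
\[
\lim_{n\to\infty}C_{n,r}(\mathcal S_m)=D_r^{(2)} .
\]
In particular, (\ref{intro-up}) holds for the location family $f(\cdot-\theta)$, $\theta\in[0,1]^m$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:upper}, only the lower bound is needed. Fix $L\ge2$, and put $k:=\lfloor n/\ln(1/u_r)\rfloor$ and $b:=\lceil\log_2n\rceil$. Then
\[
\Pr\{M_n\le k-b\}\to u_r,\qquad\Pr\{M_N<k+b\}\to u_r^r .
\]
Let $j$ be uniform on $\{1,\dots,L\}$ and let $\theta=j2^{-k}e_1$, which lies in the cube for large $n$. Consider the task of guessing $j$.

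With $N$ observations, round $2^kY_1^*$ to the nearest integer. If $M_N\ge k+b$, this fails with probability at most $\Pr\{|Z_1|\ge2^{b-1}\}\to0$. So it succeeds with probability at least $1-u_r^r-o(1)$.

With $n$ observations, condition on labels that satisfy $M_n\le k-b$. By (\ref{hell}), the squared Hellinger distances between the $L$ conditional laws are at most $InL^24^{-b}\to0$. Hence any rule succeeds with conditional probability at most $1/L+o(1)$, and with overall probability at most $1-u_r+1/L+o(1)$.

A cloner followed by the rounding rule is a rule based on $n$ observations. Therefore $\frac12C_{n,r}(\mathcal S_m)\ge u_r-u_r^r-1/L-o(1)$, and $L$ is arbitrary.
\end{proof}

\section{Continuous family}

\subsection{Setting and outline}

Let $\mathcal P$ be a nonempty $L^1$-compact set of probability measures on a measurable space $\Omega$. For $0<\eta\le d_r$, call an $(n,rn)$-cloner $\Lambda$ \emph{$\eta$-good} if
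\[
\Vert\Lambda(P^n)-P^N\Vert_1\le D_r^{(2)}-2\eta\qquad\text{for all }P\in\mathcal P .
\]
A random permutation of the outputs does not increase the loss. So we always assume that the output of $\Lambda$ is exchangeable.

A continuous identifiable family is such a set, and it is homeomorphic to $\Theta$ in the metric $h$. We show that good cloners force its covering dimension, written $\dim$, to be bounded in terms of $r$ and $\eta$. Theorem \ref{th:metric} assumes good cloners for all large $n$. Theorem \ref{th:top} assumes them only for infinitely many $n$, but needs $r$ to be an integer.

We use the following standard facts about compact metric spaces \cite{HW}.
\begin{description}
\item[(D1)] $\dim[0,1]^m=m$, and every compact metric space embeds in $[0,1]^\infty$.
\item[(D2)] The covering dimension is at most the Hausdorff dimension. Hence it is at most the upper box dimension $\varlimsup_{\varepsilon\downarrow0}\ln M(\varepsilon)/\ln(1/\varepsilon)$, where $M(\varepsilon)$ is the largest size of an $\varepsilon$-separated subset.
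\item[(D3)] Suppose there are finite covers by closed sets of arbitrarily small diameter in which each point belongs to at most $L$ sets. Then $\dim\le L-1$.
\end{description}

\subsection{Overlap with a finite measure}

For a probability measure $P$ and a finite measure $\mu$, let $P\wedge\mu$ be the measure whose density is the minimum of their densities. Its total mass is the \emph{overlap} $\omega(P,\mu)$.

A Markov map does not decrease the overlap, since $\Lambda(P\wedge\mu)$ lies below both $\Lambda P$ and $\Lambda\mu$. Also $|\omega(P,\mu)-\omega(P',\mu)|\le\frac12\Vert P-P'\Vert_1$. Hence an $\eta$-good cloner satisfies
\begin{equation}
\omega(P^N,\Lambda\mu)\ \ge\ \omega(P^n,\mu)-d_r+\eta \label{forward}
\end{equation}
for all $P\in\mathcal P$ and all finite measures $\mu$ on $\Omega^n$.

The next lemma goes from a larger sample to a smaller one. For a measure on a product space, a subscript $k$ denotes the marginal of the first $k$ coordinates.

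\begin{lemma}\label{lem:back}
Let $\mu$ be a finite exchangeable measure on $\Omega^N$ with $\omega(P^N,\mu)\ge w>0$. For $1\le k\le N$ and $0<\delta\le1/2$,
\[
(1-\delta)\ln\frac1{\omega\left(P^k,\mu_k/(w\delta)\right)}\le\frac kN\ln\frac1w+2\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Let $\kappa$ be $P^N\wedge\mu$ normalized to mass one. It is exchangeable, $\kappa\le P^N/w$, and $\kappa\le\mu/w$. In particular $\mathrm{KL}(\kappa\Vert P^N)\le\ln(1/w)$, where $\mathrm{KL}$ is the relative entropy. Han's inequality, whose proof is recalled in Appendix A, gives
\begin{equation}
\mathrm{KL}(\kappa_k\Vert P^k)\le\frac kN\,\mathrm{KL}(\kappa\Vert P^N). \label{han}
\end{equation}
Let $A$ be the set where the density of $P^k$ is at most that of $\mu_k/(w\delta)$. Then $\omega(P^k,\mu_k/(w\delta))\ge P^k(A)$. Moreover $\mu_k(A^c)\le w\delta$, so $\kappa_k(A^c)\le\delta$. By monotonicity of the relative entropy under the partition $\{A,A^c\}$,
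\[
\mathrm{KL}(\kappa_k\Vert P^k)\ge(1-\delta)\ln\frac1{P^k(A)}-\mathrm H(\delta),
\]
where $\mathrm H$ is the binary entropy. Finally, $\mathrm H(\delta)\le\delta\ln(1/\delta)+\delta\le2\sqrt\delta$.
\end{proof}

\subsection{Good cloners at all large sample sizes}

Define
\[
W_n:=\inf\left\{\mu(\Omega^n)\ ;\ \omega(P^n,\mu)\ge u_r\text{ for all }P\in\mathcal P\right\},
\]
and call the measures in this infimum \emph{admissible}. The sum of the members of a sufficiently fine finite net of $\{P^n\}_{P\in\mathcal P}$ is admissible, so $W_n<\infty$. Taking marginals shows that $W_n$ is nondecreasing.

\begin{lemma}\label{lem:growth}
Put $\tau:=\eta/(8r)$. If $n\ge1/\tau$ and an $\eta$-good $(n,rn)$-cloner exists, then
\[
W_{\lceil(1+\tau)n\rceil}\le(6r/\eta)^3\,W_n .
\]
\end{lemma}

\begin{proof}
Let $k:=\lceil(1+\tau)n\rceil$. Since $\tau\le d_r\le r-1$, we have $k\le N$. Also $k/N\le(1+2\tau)/r$. Let $\mu$ be admissible on $\Omega^n$. By (\ref{forward}),
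\[
\omega(P^N,\Lambda\mu)\ge w:=u_r^r+\eta\qquad(P\in\mathcal P).
\]
Put $a:=\ln(1/u_r)=(\ln r)/(r-1)\le1$ and $\delta:=(\eta/(12r))^2$. Then
\[
0\le\ln(1/w)\le ra-\ln(1+\eta)\le ra-\eta/2 ,
\]
and so
\[
\frac kN\ln\frac1w+2\sqrt\delta\ \le\ a+2\tau-\frac\eta{2r}+2\sqrt\delta\ =\ a-\sqrt\delta\ \le\ (1-\delta)a .
\]
By Lemma \ref{lem:back}, the measure $(\Lambda\mu)_k/(w\delta)$ is admissible on $\Omega^k$. Its mass is $\mu(\Omega^n)/(w\delta)$, and $1/(w\delta)\le144r^2/\eta^3\le(6r/\eta)^3$.
\end{proof}

\begin{theorem}\label{th:metric}
Let $r>1$, and suppose that the compact set $\mathcal P$ has an $\eta$-good $(n,rn)$-cloner for all large $n$. Then the upper box dimension of $(\mathcal P,h)$, and hence $\dim\mathcal P$, is at most
\[
\frac{96\,r}{\eta}\ln\frac{6r}\eta .
\]
\end{theorem}

\begin{proof}
Iterating Lemma \ref{lem:growth} and using monotonicity, we get $W_n=O(n^\gamma)$, where
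\[
\gamma:=\frac{3\ln(6r/\eta)}{\ln(1+\tau)}\le\frac{48\,r}{\eta}\ln\frac{6r}\eta .
\]
Since $\min(x,y)\le\sqrt{xy}$, any two probability measures satisfy
\begin{equation}
\omega(P^n,P'^{\,n})\le\left(1-\tfrac12h^2(P,P')\right)^n\le e^{-nh^2(P,P')/2}. \label{affinity}
\end{equation}
Let $P_1,\dots,P_M\in\mathcal P$ be $\varepsilon$-separated, and take $n:=\lceil2\varepsilon^{-2}\ln(2M/u_r)\rceil$. Let $A_1,\dots,A_M$ be a maximum likelihood partition of $\Omega^n$ for these $M$ hypotheses. By (\ref{affinity}),
\[
P_i^n(A_i^c)\le\sum_{j\ne i}\omega(P_i^n,P_j^n)\le u_r/2 .
\]
For admissible $\mu$ we have $u_r\le\omega(P_i^n,\mu)\le P_i^n(A_i^c)+\mu(A_i)$, so $\mu(A_i)\ge u_r/2$. Summing over $i$,
\[
Mu_r/2\le W_n=O\left(\varepsilon^{-2\gamma}\ln^\gamma(2M/u_r)\right).
\]
Thus the upper box dimension is at most $2\gamma$, and (D2) applies.
\end{proof}

This is a converse to the results of \cite{LeCam,Mammen}, where a finite metric dimension is assumed in order to bound the deficiency.

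\subsection{A good cloner at a single sample size}

The iteration above does not exclude good cloners along a sparse sequence of sample sizes. To exclude them, we need a conclusion from one cloner.

In this subsection $r\ge2$ is an integer. We regard $n$ observations as one, so that $\Lambda$ is an $\eta$-good map from $\Omega$ to $\Omega^r$. Put
\[
H:=8r/\eta,\qquad J:=\lceil4/\eta\rceil,\qquad B:=2H^J .
\]
Since $\eta<1$, we have
\begin{equation}
B\ge32,\qquad B\ge2r^2/\eta,\qquad B\le(8r/\eta)^{6/\eta}. \label{B}
\end{equation}

We first choose a reference measure adapted to the cloner. As $\mathcal P$ is separable, some probability measure $\pi$ dominates it. Let $T$ be $\Lambda$ followed by the projection to the first output, and define
\[
\mu:=\sum_{j\ge0}2^{-j-1}T^j\pi,\qquad Q:=\Lambda\mu .
\]
Then $\mu$ is a probability measure dominating $\mathcal P$, and each one-coordinate marginal of $Q$ is
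\begin{equation}
T\mu\le2\mu. \label{super}
\end{equation}
For $P\in\mathcal P$, write $p:=\mathrm dP/\mathrm d\mu$. Let $q(x,y)$ be the density of the absolutely continuous part of $Q_2$ with respect to $\mu^2$. By exchangeability and (\ref{super}), we may choose a symmetric version with $\int q(x,y)\mu(\mathrm dy)\le2$ for every $x$. For $s>0$, define
\[
A_s(P):=\{x\,;\,s\le p(x)\le Bs\},\qquad G_s:=\{(x,y)\,;\,q(x,y)\ge s/B^2\}.
\]
We view $G_s$ as a graph on $\Omega$. It does not depend on $P$. With respect to $\nu_s:=s\mu$, its degrees and the sets $A_s(P)$ are bounded:
\begin{equation}
\nu_s\{y\,;\,(x,y)\in G_s\}\le2B^2,\qquad\nu_s(A_s(P))\le1. \label{degree}
\end{equation}
The key step is that every $P$ gives a dense subset of one of these graphs.

\begin{lemma}\label{lem:dense}
To each $P\in\mathcal P$ one can assign a number $s=s(P)\in\{2^l\,;\,l\in\mathbb Z\}$ such that
\[
\nu_s^2\left(G_s\cap(A_s(P)\times A_s(P))\right)\ge B^{-3},
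\]
and only finitely many values of $s$ occur.
\end{lemma}

\begin{proof}
Let $F(t):=P\{p\le t\}$ and $t_0:=\min\{t\,;\,F(t)\ge u_r\}$. Since $F(t)\le t$, we have $t_0\ge u_r$. A compact subset of $L^1(\mu)$ is uniformly integrable, so $t_0$ is also bounded above on $\mathcal P$. Let $s$ be the power of two with $s\le t_0<2s$. It takes finitely many values.

By the pigeonhole principle, there is $t=H^jt_0$ with $0\le j<J$ and $F(Ht)-F(t)\le\eta/4$. Put
\[
w:=P\{p<s\},\qquad v:=F(Ht),\qquad A:=\{s\le p\le Ht\}.
\]
Then $w\le u_r\le v$, $P(A)=v-w$, and $A\subset A_s(P)$.

Consider the exchangeable measure $\kappa:=P^r\wedge tQ$. By (\ref{forward}) and $\omega(P,t\mu)\ge F(t)$,
\begin{equation}
\kappa(\Omega^r)\ge v-d_r+3\eta/4. \label{k1}
\end{equation}
By $\kappa\le tQ$ and (\ref{super}),
\begin{equation}
\kappa\{p(x_i)>Ht\text{ for some }i\}\le2rt\,\mu\{p>Ht\}\le2r/H=\eta/4. \label{k2}
\end{equation}
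By $\kappa\le P^r$,
\begin{align}
&\kappa\{p(x_i)\le Ht\text{ for all }i,\text{ and at most one }x_i\text{ lies in }A\}\nonumber\\
&\qquad\le w^r+rw^{r-1}(v-w)\le v-d_r. \label{k3}
\end{align}
To see the last inequality, consider $z\mapsto z-w^r-rw^{r-1}(z-w)$. This function is nondecreasing, because $rw^{r-1}\le ru_r^{r-1}=1$. At $z=u_r$ it is at least $u_r-u_r^r=d_r$, by convexity of $z^r$. Hence it is at least $d_r$ at $z=v$.

By (\ref{k1})--(\ref{k3}), the set where at least two coordinates lie in $A$ has $\kappa$-measure at least $\eta/2$. By exchangeability and (\ref{B}),
\[
\kappa_2(A\times A)\ge\eta/r^2\ge2/B .
\]
Since $\kappa_2\le P^2$ and $\kappa_2\le tQ_2$, the measure $\kappa_2$ has a $\mu^2$-density bounded by $\min\{p(x)p(y),tq(x,y)\}$. This is at most $B^2s^2$ on $A\times A$. Outside $G_s$ it is at most $s^2/B$, because $t\le Bs$. Using $\nu_s(A)\le1$, we obtain
\[
2/B\le B^2\,\nu_s^2(G_s\cap(A\times A))+1/B ,
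\]
which proves the lemma.
\end{proof}

The dense subsets of a graph of bounded degree have representatives of bounded overlap. The precise statement follows, and it is proved in Appendix B.

\begin{lemma}\label{lem:graph}
Let $\nu$ be a finite measure on $\Omega$, and let $G\subset\Omega^2$ be symmetric and measurable, with $\nu\{y\,;\,(x,y)\in G\}\le\Delta$ for all $x$. Let $\mathcal A$ be a collection of measurable sets with $\nu(A)\le1$ and $\nu^2(G\cap(A\times A))\ge a>0$. Then there are finitely many measurable sets $E_i$, each contained in a member of $\mathcal A$, with the following properties.
\begin{description}
\item[(a)] Every point of $\Omega$ lies in at most $8\Delta/a$ of the $E_i$.
\item[(b)] For each $A\in\mathcal A$ there is an $i$ with $\nu(A\cap E_i)\ge a^2/(16\Delta)$.
\end{description}
\end{lemma}

\begin{lemma}\label{lem:cover}
The set $\mathcal P$ has a finite closed cover $\{U_\alpha\}$ in which each point belongs to at most $B^{16}$ sets. Moreover, for each $\alpha$ there is $P_\alpha\in\mathcal P$ with $\omega(P,P_\alpha)\ge B^{-10}$ for all $P\in U_\alpha$.
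\end{lemma}

\begin{proof}
For each value $s$ occurring in Lemma \ref{lem:dense}, apply Lemma \ref{lem:graph} to $\nu_s$, $G_s$ and $\{A_s(P)\,;\,s(P)=s\}$. By (\ref{degree}) we may take $\Delta=2B^2$ and $a=B^{-3}$. We obtain sets $E_{s,i}\subset A_s(P_{s,i})$ with $P_{s,i}\in\mathcal P$. Since $B\ge32$, the bound in (a) is at most $B^6$ and the bound in (b) is at least $B^{-9}$. Define
\[
U_{s,i}:=\left\{P\in\mathcal P\ ;\ P\left(E_{s,i}\cap A_s(P)\right)\ge B^{-9}\right\}.
\]
These sets cover $\mathcal P$ by (b), because $P\ge\nu_s$ on $A_s(P)$.

To see that $U_{s,i}$ is closed, take an $L^1$-convergent sequence in it, and pass to a subsequence whose densities converge almost everywhere. The function $z\mapsto z\,1_{[s,Bs]}(z)$ is bounded and upper semicontinuous. So the limit belongs to $U_{s,i}$ by the reverse Fatou lemma.

Fix $P$. A point $x$ lies in $A_s(P)$ for at most $1+\log_2B\le B$ powers of two $s$. Together with (a), this gives
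\[
\sum_{s,i}P\left(E_{s,i}\cap A_s(P)\right)\le B^7 .
\]
Hence $P$ belongs to at most $B^{16}$ of the sets $U_{s,i}$.

Finally, on $E_{s,i}\cap A_s(P)$ we have $p_{s,i}\ge s\ge p/B$. For $P\in U_{s,i}$, this gives $\omega(P,P_{s,i})\ge B^{-10}$.
\end{proof}

\begin{theorem}\label{th:top}
Let $r\ge2$ be an integer, and suppose that the compact set $\mathcal P$ has an $\eta$-good $(n,rn)$-cloner for infinitely many $n$. Then
\[
\dim\mathcal P<(8r/\eta)^{96/\eta}.
\]
\end{theorem}

\begin{proof}
For each such $n$, apply Lemma \ref{lem:cover} to the compact set $\{P^n\}_{P\in\mathcal P}$, and pull the cover back to $\mathcal P$. Each point belongs to at most $B^{16}$ sets, and $B$ does not depend on $n$. By (\ref{affinity}), each set lies in a Hellinger ball of radius $\sqrt{20(\ln B)/n}$. The assertion follows from (D3) and (\ref{B}).
\end{proof}

\subsection{The smallest loss}

\begin{theorem}\label{th:cube}
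Let $m\ge2$, and let $\mathcal P$ be a continuous identifiable family on $[0,1]^m$. Then (\ref{intro-sup}) holds for every $r>1$, and (\ref{intro-inf}) holds for every integer $r\ge2$.

Moreover, for any $r>1$ and any sequence $\Lambda_n$ of $(n,rn)$-cloners, there is a dense $G_\delta$ set of $\theta$ on which
\begin{equation}
\varlimsup_{n\to\infty}\Vert\Lambda_n(P_\theta^n)-P_\theta^N\Vert_1\ge D_r^{(2)}-192\,r\,\frac{\ln m}m. \label{pointwise}
\end{equation}
\end{theorem}

\begin{proof}
Put $\eta:=96\,r(\ln m)/m$. For (\ref{intro-sup}) and (\ref{pointwise}) we may assume $\eta\le d_r$, since otherwise they are trivial. The bound of Theorem \ref{th:metric} then equals
\[
\frac m{\ln m}\,\ln\frac m{16\ln m}<m .
\]
So no $m$-dimensional subcube has $\eta$-good cloners for all large $n$. This proves (\ref{intro-sup}). It also shows that each of the closed sets
\[
\left\{\theta\ ;\ \Vert\Lambda_n(P_\theta^n)-P_\theta^N\Vert_1\le D_r^{(2)}-2\eta\text{ for all }n\ge j\right\},\qquad j=1,2,\dots,
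\]
has empty interior. Baire's theorem gives (\ref{pointwise}).

For (\ref{intro-inf}), take $\eta:=200(\ln\ln m)/\ln m$. If $m$ is large in terms of $r$, then $\eta\le d_r$ and $(8r/\eta)^{96/\eta}\le m$. By Theorem \ref{th:top}, $\eta$-good cloners exist for only finitely many $n$.
\end{proof}

\begin{theorem}\label{th:infinite}
Let $\Theta$ be a compact metric space with $\dim\Theta=\infty$, and let $r>1$. Then
\[
\min_{\mathcal P}\ \varlimsup_{n\to\infty}C_{n,r}(\mathcal P)=D_r^{(2)},
\]
where $\mathcal P$ ranges over the continuous identifiable families on $\Theta$. If $r$ is an integer, the same holds with $\varliminf$ in place of $\varlimsup$.
\end{theorem}

\begin{proof}
A smaller value would give $\eta$-good cloners for some $\eta>0$, contradicting Theorem \ref{th:metric} or Theorem \ref{th:top}, respectively. To attain the value, embed $\Theta$ in $[0,1]^\infty$ by (D1), restrict $\mathcal S_\infty$ to it, and use Lemma \ref{lem:upper}.
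\end{proof}

\section{Discussion}

The convergence of $D_r^{(m)}$ to $2$ depends on the finiteness of the Fisher information, and no moment of the score of order below two can replace it. To see this, let $S$ be a positive stable variable of index $\beta\in(0,1)$. Observe $(S,\theta+S^{-1/2}Z)$, with an independent $Z\sim\mathcal N(0,\mathbf 1_m)$. The score $S^{1/2}Z$ has finite moments of all orders below $2\beta$. For $n$ observations, the sum $\sum_jS_j$ and the $S_j$-weighted mean are sufficient. The sum is distributed as $n^{1/\beta}S$, and the conditional law of the mean given the sum does not involve $n$. Hence the loss is at most
\[
\Vert\mathcal L(S)-\mathcal L((N/n)^{1/\beta}S)\Vert_1<2 ,
\]
whatever $m$ is.

Two questions remain open. The first is whether Theorem \ref{th:top} extends to non-integer $r$; our proof uses $r$ disjoint blocks of $n$ observations. The second is the exact optimum on $[0,1]^m$ for finite $m$. The Gaussian shift family and Theorem \ref{th:example} show that it is at most $D_r^{(\min\{m,2\})}$. Theorem \ref{th:cube} shows that this is sharp as $m\to\infty$, but we do not know whether it is sharp for any fixed $m$.

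\appendix

\section{Proof of (\ref{han})}

Let $(X_1,\dots,X_N)\sim\kappa$, and put $a_j:=\mathrm{KL}(\kappa_j\Vert P^j)$ and $a_0:=0$. These numbers are finite. By the chain rule,
\[
a_j-a_{j-1}=a_1+\mathrm I(X_j;X_1,\dots,X_{j-1}),
\]
where $\mathrm I$ is the mutual information. By exchangeability, the last term equals $\mathrm I(X_1;X_2,\dots,X_j)$, which is nondecreasing in $j$. So the sequence $(a_j)$ is convex, and $a_k\le(k/N)a_N$.

\section{Proof of Lemma \ref{lem:graph}}

Put $G^0:=G$. Suppose that a symmetric set $G^k$ has been defined. If $\nu^2(G^k\cap(A\times A))<a/2$ for all $A\in\mathcal A$, stop. Otherwise choose an $A\in\mathcal A$ for which this fails, and repeatedly delete its points of small degree:
\[
A^{(0)}:=A,\qquad A^{(j+1)}:=\left\{x\in A^{(j)}\ ;\ \nu\{y\in A^{(j)}\,;\,(x,y)\in G^k\}\ge a/8\right\}.
\]
Define $E_{k+1}:=\bigcap_jA^{(j)}$ and $G^{k+1}:=G^k\setminus(E_{k+1}\times E_{k+1})$.

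By symmetry, the passage from $A^{(j)}$ to $A^{(j+1)}$ loses edges of $\nu^2$-measure at most $2(a/8)\,\nu(A^{(j)}\setminus A^{(j+1)})$. The total loss is at most $a/4$. Hence $\nu^2(G^k\setminus G^{k+1})\ge a/4$, and the procedure stops after finitely many steps because $\nu$ is finite.

By continuity of $\nu$ from above, every $x\in E_{k+1}$ satisfies
\[
\nu\{y\in E_{k+1}\,;\,(x,y)\in G^k\}\ge a/8 .
\]
So the degree of $x$ falls by at least $a/8$ each time $x$ belongs to a chosen set. It is initially at most $\Delta$, which proves (a).

When the procedure stops, every $A\in\mathcal A$ has lost edges of measure at least $a/2$. Thus $\sum_i\nu(A\cap E_i)^2\ge a/2$. By (a), $\sum_i\nu(A\cap E_i)\le8\Delta/a$. Dividing the first inequality by the second gives (b).

\begin{thebibliography}{99}

\bibitem{AGHSV} B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant, On the statistical complexity of sample amplification, arXiv:2201.04315 (2022).

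\bibitem{AGSV} B. Axelrod, S. Garg, V. Sharan and G. Valiant, Sample amplification: increasing dataset size even when learning is impossible, arXiv:1904.12053 (2019).

\bibitem{BCM} N. Bansal, M. C. Caro and G. Mahajan, Cloning is as hard as learning for stabilizer states, arXiv:2604.15269 (2026).

\bibitem{BEM} Z. W. Birnbaum, J. D. Esary and A. W. Marshall, A stochastic characterization of wear-out for components and systems, Ann. Math. Statist. 37 (1966), 816--825.

\bibitem{BHHLT} A. Blondal, H. Hatami, P. Hatami, C. Lalov and S. Tretiak, Simplicial covering dimension of extremal concept classes, arXiv:2511.11819 (2025).

\bibitem{CMY} Z. Chase, S. Moran and A. Yehudayoff, Replicability and stability in learning, arXiv:2304.03757 (2023).

\bibitem{FeiWang} J. Fei and J. Wang, Asymptotically optimal mixed-state cloning, arXiv:2609.35986 (2026).

\bibitem{Han} T. S. Han, Nonnegative entropy measures of multivariate symmetric correlations, Inform. Control 36 (1978), 133--156.

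\bibitem{Helgeland} J. Helgeland, Additional observations and statistical information in the case of 1-parameter exponential distributions, Z. Wahrsch. Verw. Gebiete 59 (1982), 77--100.

\bibitem{HW} W. Hurewicz and H. Wallman, \emph{Dimension Theory}, Princeton University Press, 1941.

\bibitem{LeCam} L. Le Cam, On the information contained in additional observations, Ann. Statist. 2 (1974), 630--649.

\bibitem{Mammen} E. Mammen, The statistical information contained in additional observations, Ann. Statist. 14 (1986), 665--678.

\bibitem{Matsumoto} K. Matsumoto, An asymptotic theory of cloning of classical state families, arXiv:1107.1090 (2011).

\end{thebibliography}

\end{document}
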